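\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\IC}{\mathcal{I}}
\newcommand{\JC}{\mathcal{J}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\BZero}{\mathbf{0}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv.hull}
\DeclareMathOperator{\vertex}{vert}
\DeclareMathOperator{\supp}{supp}

\title{On a Short Proof of the Connection Between $\Delta$-modular ILP and LP, and the Number of Integer Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

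\begin{abstract}
Let $\PC = \{x \in \RR^n \colon Ax \leq b\}$, where $A \in \ZZ^{m \times n}$ has rank $n$ and $b \in \ZZ^m$. Let $\PC_I$ be the integer hull of $\PC$, and let $\Delta$ be the largest absolute value of an $n \times n$ minor of $A$.

Gribanov, Malyshev \& Shumilov proved that, at each integer point of a $k$-face of $\PC_I$, some $n-k$ linearly independent inequalities of $Ax \leq b$ have slack at most $\Delta-1$. Their proof uses two Hermite normal forms and a lemma on the entries of such forms. We give a proof of a few lines, which uses only one extremal choice of a base and the cofactor expansion of a determinant. Double counting then gives
$$
|\vertex(\PC_I)| \leq \frac{2}{m-n+1} \cdot \binom{m}{n} \cdot \Delta^{n-1},
$$
which is their bound divided by $m-n+1$.

In both proofs, the chosen inequalities depend on the point, although the original wording asks for one choice for the whole face. We obtain such a choice only with slacks below $n\Delta$. We also show that slacks below $\Delta$ would settle an open conjecture on Hilbert bases up to a factor of $2$.
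\end{abstract}

\section{Definitions and Notations}

Throughout, $A \in \ZZ^{m \times n}$ has rank $n$ and rows $a_1, \dots, a_m$, and $b \in \ZZ^m$. We put
$$
\PC = \{x \in \RR^n \colon Ax \leq b\}, \qquad \PC_I = \conv(\PC \cap \ZZ^n).
$$
The rows with indices in $\JC$ form the sub-matrix $A_{\JC}$. The number $b_i - a_i x$ is the \emph{slack} of the $i$-th inequality at $x$.

\begin{definition}
A set $\BC$ of $n$ row indices is a \emph{base} if $\det(A_{\BC}) \neq 0$. We write $\Delta = \Delta(A)$ for the maximum of $|\det(A_{\BC})|$ over all bases, and $\supp_{\Delta}(u)$ for the set $\{i \colon |u_i| \geq \Delta\}$.
\end{definition}

\begin{definition}
The \emph{cofactor vectors} of a base $\BC$ are the columns $g_j$, $j \in \BC$, of the adjugate matrix $\det(A_{\BC}) \cdot A_{\BC}^{-1}$.
\end{definition}

These vectors are integer and linearly independent. Expansion along a row gives, for every $i$,
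\begin{equation}\label{cofactor_eq}
a_i g_j = \det\bigl(A_{\BC} \text{ with the row $a_j$ replaced by $a_i$}\bigr).
\end{equation}
In particular, $|a_i g_j| \leq \Delta$.

\section{A short proof of the connection between $\Delta$-modular ILP and LP}

At a point of a $k$-face of $\PC$, some $n-k$ linearly independent inequalities have zero slack. The following integer analogue is due to Gribanov, Malyshev \& Shumilov \cite[Theorem~1]{GMS}. Their assumption $\dim \PC = n$ is not needed.

\begin{theorem}\label{main_th}
Let $v$ be an integer point of a $k$-dimensional face $\FC$ of $\PC_I$. Then there is a set $\JC \subseteq \{1,\dots,m\}$ with $|\JC| = \rank(A_{\JC}) = n-k$ and
$$
0 \leq b_i - a_i v \leq \Delta - 1, \quad \text{for all $i \in \JC$}.
$$
In particular, $|\supp_{\Delta}(b - Av)| \leq m-n+k$.
\end{theorem}

\begin{proof}
Put $\SC = \supp_{\Delta}(b - Av)$, and choose a base $\BC$ with $|\BC \cap \SC|$ as small as possible.

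Let $j \in \BC \cap \SC$. If $a_i g_j \neq 0$, then $(\BC \setminus \{j\}) \cup \{i\}$ is a base by \eqref{cofactor_eq}. The choice of $\BC$ forces $i \in \SC$, and so
$$
|a_i g_j| \leq \Delta \leq b_i - a_i v.
$$
Hence both integer points $v \pm g_j$ lie in $\PC$, and therefore in $\PC_I$. Their midpoint lies in the face $\FC$, so both of them lie in $\FC$.

Since the vectors $g_j$ are linearly independent, $|\BC \cap \SC| \leq \dim \FC = k$. Take as $\JC$ any $n-k$ elements of $\BC \setminus \SC$.
\end{proof}

\begin{remark}[Earlier arguments]
The only earlier proof of Theorem~\ref{main_th} known to us is that of \cite{GMS}. It brings the rows of small slack to Hermite normal form, observes that the remaining block is again $\Delta$-modular, and brings this block to Hermite normal form too. It then applies \cite[Lemma~1]{FPT} to bound the entries of the result. These steps serve to produce short integer directions at $v$. The cofactor vectors of one base already are such directions, so all of these steps can be dropped.

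The final midpoint argument is the same as in \cite{GMS}, and goes back to Gomory \cite{Gomory}, whose corner polyhedra are the case $m = n$. The use of cofactor vectors as short integer directions is classical; see Cook, Gerards et al.\ \cite{CGST}. Kuhlmann \& Weismantel \cite{KW} also use \eqref{cofactor_eq}, a specially chosen base and a midpoint argument. Their conclusion is a different one: each vertex of $\PC_I$ lies on a face of $\PC$ of dimension at most $\Delta-1$.
\end{remark}

\begin{remark}[The order of quantifiers]\label{order_rm}
In the wording of \cite[Theorem~1]{GMS}, the set $\JC$ is introduced before the point of $\FC \cap \ZZ^n$. The proof there, however, fixes a point $v$ and bounds the rank of the rows that have small slack at this $v$. It never compares different points of $\FC$, so what it establishes is exactly Theorem~\ref{main_th}.

The two readings coincide for $k = 0$, which is the only case applied in \cite{GMS}. The inequality for $\supp_{\Delta}$ is the same in both, for every $k$. For $0 < k < n$, we neither prove nor refute that a single set $\JC$ with slacks below $\Delta$ serves the whole face. Section~\ref{common_sec} contains what we can prove about this reading.
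\end{remark}

\section{Counting the integer vertices}

\subsection{Related works}

A detailed survey of bounds on $|\vertex(\PC_I)|$ can be found in \cite[Section~3.1]{GMS}. Due to Cook, Hartmann et al.\ \cite{CHKM}, this number is polynomial in the input size when $n$ is fixed. Due to Chirkov \& Veselov \cite{ChV}, it has a bound that does not involve $b$ and is polylogarithmic in $\Delta$ for fixed $n$.

The bound of \cite{GMS} is aimed at small $\Delta$. It is obtained by grouping the vertices by bases and applying an estimate of Brass \cite{Brass} for convex-independent subsets of a grid. Counting along lines instead, we will get
\begin{equation}\label{vertex_bound}
|\vertex(\PC_I)| \leq \frac{2}{n} \cdot \binom{m}{n-1} \cdot \Delta^{n-1} = \frac{2}{m-n+1} \cdot \binom{m}{n} \cdot \Delta^{n-1}.
\end{equation}
As $m \geq n$, this implies the bound of \cite{GMS}. Table~\ref{bounds_tab} compares the estimates.

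\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{||c|c||}
\hline
$m^n \cdot O(n)^{n+1.5} \cdot \log^{n-1}(n \cdot \Delta)$ & Chirkov \& Veselov \cite{ChV}, as quoted in \cite{GMS} \\
\hline
$2 \cdot \binom{m}{n} \cdot \Delta^{n-1}$ & Gribanov, Malyshev \& Shumilov \cite{GMS} \\
\hline
$\frac{2}{m-n+1} \cdot \binom{m}{n} \cdot \Delta^{n-1}$ & this work \\
\hline
\end{tabular}
\caption{Bounds on $|\vertex(\PC_I)|$ in terms of $m$, $n$ and $\Delta$}\label{bounds_tab}
\end{table}

\subsection{Proof of the bound \eqref{vertex_bound}}

\begin{corollary}
The inequality \eqref{vertex_bound} holds.
\end{corollary}

\begin{proof}
Consider the lines $\{x \colon b_{\IC} - A_{\IC}\, x = u\}$, where $\IC$ indexes $n-1$ linearly independent rows and $u \in \{0, \dots, \Delta-1\}^{n-1}$. There are at most $\binom{m}{n-1} \cdot \Delta^{n-1}$ of them, and each contains at most two vertices of $\PC_I$. On the other hand, each vertex lies on at least $n$ of them: apply Theorem~\ref{main_th} with $k = 0$ and delete any one index from $\JC$. Therefore,
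$$
n \cdot |\vertex(\PC_I)| \leq 2 \cdot \binom{m}{n-1} \cdot \Delta^{n-1},
$$
which is \eqref{vertex_bound}.
\end{proof}

The standard simplex, with $m = n+1$ and $\Delta = 1$, attains equality in \eqref{vertex_bound}.

\section{One set of indices for the whole face}\label{common_sec}

We return to Remark~\ref{order_rm}. Nothing above depends on this section.

\subsection{Slacks below $n\Delta$}

A common set $\JC$ does exist if the slacks may be $n$ times larger. The proof adapts the proximity argument of Cook, Gerards et al.\ \cite{CGST}.

\begin{proposition}\label{common_prop}
For each $k$-dimensional face $\FC$ of $\PC_I$, there is a set $\JC$ with $|\JC| = \rank(A_{\JC}) = n-k$, such that $b_i - a_i v < n\Delta$ for all $i \in \JC$ and all $v \in \FC \cap \ZZ^n$.
\end{proposition}

\begin{proof}
The nonempty set $\PC_I$ is a polyhedron with the same recession cone as $\PC$ \cite[Section~16.2]{Schrijver}. Hence there are $n-k$ linearly independent row vectors $c$, each of which attains its maximum over $\PC_I$ on all of $\FC$ and is bounded above on $\PC$. It suffices to write each such $c$ as a combination of rows $a_i$ whose slacks stay below $n\Delta$ on $\FC \cap \ZZ^n$.

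Let $x^*$ maximize $c$ over $\PC$. By LP duality, $c = \sum_{i \in \IC} y_i a_i$, where $y_i > 0$ and $a_i x^* = b_i$ for all $i \in \IC$. We check that these rows are suitable.

Let $v \in \FC \cap \ZZ^n$. Consider the cone of all $g$ such that, for every $i \in \{1,\dots,m\}$, the number $a_i g$ is zero or has the sign of $a_i(x^* - v)$. It is pointed, since $\rank(A) = n$. Each of its extreme rays is annihilated by $n-1$ linearly independent rows of $A$, so it is spanned by a cofactor vector of some base, up to sign. By Carath\'eodory's theorem,
$$
x^* - v = \lambda_1 r_1 + \dots + \lambda_t r_t, \qquad t \leq n, \quad \lambda_j > 0,
$$
where the $r_j$ are integer vectors of the cone with $\|A r_j\|_{\infty} \leq \Delta$.

For $i \in \IC$, we have $a_i(x^* - v) \geq 0$, so $a_i r_j \geq 0$ for all $j$. Suppose that $a_i r_j > 0$ for some $i \in \IC$. Then $c\, r_j > 0$, so the integer point $v + r_j$ is not in $\PC$. This forces $\lambda_j < 1$, since otherwise each entry of $A(v + r_j)$ would lie between the corresponding entries of $Av$ and $Ax^*$. Consequently, $b_i - a_i v = \sum_j \lambda_j \, a_i r_j < n\Delta$ for every $i \in \IC$.
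\end{proof}

\subsection{Slacks below $\Delta$ and Hilbert bases}

\begin{definition}
A nonzero vector $h \in \ZZ^n$ with $Ah \geq \BZero$ is a \emph{Hilbert basis element} for $A$ if $\BZero$ and $h$ are the only integer solutions of $\BZero \leq Ax \leq Ah$.
\end{definition}

Henk, Kuhlmann \& Weismantel \cite{HKW} conjectured that such vectors satisfy $\|Ah\|_{\infty} \leq \Delta$. Kuhlmann \& Xu \cite{KX} prove the corresponding bound for standard-form systems with two equations, and report that the general conjecture is open. We know of no general bound that depends on $\Delta$ alone. The stronger reading in Remark~\ref{order_rm} would give one.

\begin{proposition}\label{hilbert_prop}
Suppose that, for $k = 1$ and all full-dimensional $\PC$ in all dimensions, the set $\JC$ in Theorem~\ref{main_th} can be chosen independently of $v$. Then $\|Ah\|_{\infty} < 2\Delta(A)$ for every $A$ and every Hilbert basis element $h$ for $A$.
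\end{proposition}

\begin{proof}
First we reduce to the case in which all entries of $Ah$ are positive. Let $\IC = \{i \colon a_i h = 0\}$ and $r = \rank(A_{\IC}) < n$. Take a unimodular matrix $U$ whose last $n-r$ columns form a basis of the lattice $\{x \in \ZZ^n \colon A_{\IC}\, x = \BZero\}$. With the rows of $\IC$ listed first,
$$
AU = \begin{pmatrix} H & \BZero \\ C & A' \end{pmatrix}, \qquad h = U \begin{pmatrix} \BZero \\ h' \end{pmatrix},
$$
where $H$ and $A'$ have full column rank. The product of a maximal minor of $H$ and a maximal minor of $A'$ is, up to sign, a maximal minor of $A$. Hence $\Delta(A') \leq \Delta(A)$. Moreover, $h'$ is a Hilbert basis element for $A'$, and $A'h'$ consists of the positive entries of $Ah$. So we may replace $(A,h)$ by $(A',h')$.

Now assume that $ah \geq 2\Delta$ for some row $a$ of $A$. Define a polytope $\QC \subseteq \RR^{n+2}$ in the variables $(x, y_1, y_2)$ by
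$$
\begin{cases}
\BZero \leq Ax \leq Ah, \\
0 \leq y_j \leq \Delta, & j = 1,2, \\
0 \leq ax - y_j \leq ah - \Delta, & j = 1,2.
\end{cases}
$$
Put $w = (h, \Delta, \Delta)$. The point $w/2$ satisfies all the inequalities strictly, so $\QC$ is full-dimensional. An integer point of $\QC$ has $x = \BZero$ or $x = h$, which forces $y_1 = y_2 = 0$ or $y_1 = y_2 = \Delta$, respectively. Thus $\QC_I$ is the segment $[\BZero, w]$, a $1$-dimensional face of itself.

The maximal minors of this system are at most $\Delta$ in absolute value. Indeed, up to sign, the only rows that involve $y_j$ are the forms $y_j$ and $ax - y_j$. If a nonsingular maximal sub-matrix contains both, add the first to the second, which becomes $ax$. Each of the two $y$-columns now has exactly one nonzero entry, equal to $\pm 1$. Expansion along these columns leaves, up to sign, a determinant formed by $n$ rows of $A$.

Finally, each inequality that involves $y_1$ or $y_2$ has slack at least $\Delta$ at $\BZero$ or at $w$. A set $\JC$ that serves both points can therefore contain only inequalities from $\BZero \leq Ax \leq Ah$. These have rank $n$, whereas rank $(n+2)-1$ is required. This contradicts the hypothesis.
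\end{proof}

\subsection{Conclusions and an open question}

Theorem~\ref{main_th} and the bound \eqref{vertex_bound} use the determinants of $A$ only through the identity \eqref{cofactor_eq}. It remains to find the least threshold on the slacks for which one set $\JC$ always serves a whole face. Due to Proposition~\ref{common_prop}, it is at most $n\Delta$. Due to Proposition~\ref{hilbert_prop}, lowering it to $\Delta$, even for edges only, would prove the conjecture of \cite{HKW} up to a factor of $2$.

\end{document}
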